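\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vth}{{\bm{\theta}}}
\newcommand{\hth}{\hat{\bm{\theta}}}
\newcommand{\vD}{{\bm{\Delta}}}
\newcommand{\vxi}{{\bm{\xi}}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mS}{{\bm{\Sigma}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\NS}{\mathrm{NS}}
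\newcommand{\IF}{\mathrm{IF}}
\newcommand{\Cop}{C_{\mathrm{op}}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\tTheta}{\widetilde{\Theta}}

\title{Short Proofs of the Accuracy of Newton Step\\ and Influence Function Data Attributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rubinstein and Hopkins proved that one Newton step (NS) predicts the effect of deleting training samples under purely local conditions on the loss. They then showed that this guarantee is tight for logistic regression with Gaussian features, and determined the gap between NS and influence functions (IF) in that model.
We give simpler proofs of both results.
Their main theorem follows, with its hypotheses and constant unchanged, from first-order optimality and one application of the scalar mean value theorem.
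The scaling laws follow without concentration bounds for Hessians or third-derivative tensors, and without a case split between the dimension $d$ and the number $k$ of deleted samples.
The shorter argument also widens their range from $k,d\ll\sqrt n$ to $d\le n^{2/3}$ and $k\le n/\log^2 n$, where $n$ is the sample size.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider a training loss $L=\ell_1+\dots+\ell_n$ with one term per sample and parameters $\vth\in\R^d$. For a drop-set $T\subseteq[n]$ of size $k$, put
\[
L_T=\sum_{i\notin T}\ell_i,\qquad \hth=\operatorname{argmin} L,\qquad \hth_T=\operatorname{argmin} L_T .
\]
The task of \emph{data attribution} is to predict $\hth_T$ from $\hth$ without retraining.

Rubinstein and Hopkins~\cite{RH26} gave a guarantee for this task that needs curvature only near the prediction itself. They also proved matching upper and lower bounds for Gaussian logistic regression. The guarantee has a proof of about two pages, and the matching bounds occupy two long appendices supported by a third. This paper asks:
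\begin{quote}
\emph{How much of that analysis do the two results actually require?}
\end{quote}
We prove the guarantee in one paragraph. We obtain the matching bounds from four elementary properties of the sample. No lemma of~\cite{RH26} is assumed.

\subsection{Data Attribution Models}

Write $\vg_i=\nabla\ell_i(\hth)$ and $\vs_T=\sum_{i\in T}\vg_i$. The $n$ gradients sum to zero, so $\nabla L_T(\hth)=-\vs_T$.

\paragraph{Influence Functions (IF)}
Linearizing the minimizer in the sample weights~\cite{Jae72,Ham74} gives
\[
\hth^\IF_T=\hth+\nabla^2L(\hth)^{-1}\vs_T .
\]

\paragraph{Single Newton Step (NS)}
One iteration of Newton's method for $L_T$, started from $\hth$~\cite{Pre81}, gives
\[
\hth^\NS_T=\hth+\nabla^2L_T(\hth)^{-1}\vs_T .
\]

\subsection{Our Results}

Our first contribution is a shorter proof of the theorem that~\cite{RH26} labels its Main Result.

\begin{theorem}[{\cite[Theorem 1.1]{RH26}}; informal, see Theorem~\ref{thm:main}]\label{thm:informal}
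Suppose that $L_T$ has enough curvature around $\hth_T^\NS$, and that its Hessian, applied to the Newton direction, varies little during the step. Then a local minimizer of $L_T$ lies near $\hth^\NS_T$. For convex $L_T$, that minimizer is $\hth_T$.
\end{theorem}

Our second contribution is a shorter proof of the accompanying scaling laws. Set
\[
\err_T=\nm{\hth_T-\hth_T^\NS}_2,\qquad \gap_T=\nm{\hth_T^\NS-\hth_T^\IF}_2 ,
\]
and let $\E_T$ and $\max_T$ denote the average and the maximum over all $T\in\binom{[n]}{k}$.

\begin{theorem}[{Scaling laws; \cite[Theorem 1.2]{RH26} when $k,d\ll\sqrt n$}]\label{thm:scaling}
Let $L$ be the logistic loss of $n$ i.i.d.\ samples $(\vx_i,y_i)\in\R^d\times\{0,1\}$ with $\vx_i\sim N(0,\mI)$. Assume that the population loss has a minimizer $\vth^\star$ of norm $\Theta(1)$, that $1\le d\le n^{2/3}$, and that $1\le k\le n/\log^2n$. With probability $1-n^{-\omega(1)}$,
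\begin{align*}
\E_T\,\err_T&=\Theta\Big(\frac{kd}{n^2}\Big), &
\max_T\err_T&=\tTheta\Big(\frac{k^2+kd}{n^2}\Big),\\
\E_T\,\gap_T&=\tTheta\Big(\frac{k^{3/2}d^{1/2}+k^{1/2}d^{3/2}}{n^2}\Big), &
\max_T\gap_T&=\tTheta\Big(\frac{k^2+k^{1/2}d^{3/2}}{n^2}\Big).
\end{align*}
On the same event, Theorem~\ref{thm:main} gives for every $T$ an upper bound within a constant factor of $\err_T$.
\end{theorem}

As in~\cite{RH26}, the labels need not follow a logistic model. The complete proof is in Appendices~\ref{app:setting}--\ref{app:conc}. Three observations make it short.
\begin{enumerate}
\item Let $\sigma$ be the sigmoid. The lower bounds on the Hessian, on the gradient covariance and on the third derivative in the direction of $\vth$ all come from a sum
\[
\sum_i\varphi(\ip{\vx_i,\vth})\ip{\vx_i,\vv}^2,\qquad\text{with }\varphi(s)=\sigma'(s),\ \sigma'(s)^2,\ -s\sigma''(s)\text{ respectively.}
\]
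Every summand is nonnegative. It is therefore enough to count the summands of constant size, and the sum never has to be compared with its expectation.
\item Theorem~\ref{thm:main} allows any starting point. Starting from $\vth^\star$ locates $\hth$, and starting from $\hth$ locates $\hth_T$.
\item The IF--NS gap is bounded below through a nonnegative quadratic form whose average over $T$ has an exact formula. The two terms of the formula give the two terms of the average-case law.
\end{enumerate}

\subsection{Related Work and Previous State-of-the-Art}

\paragraph{History}
IF and NS come from robust statistics and regression diagnostics~\cite{Jae72,Ham74,Pre81}. Finite-sample guarantees under stronger curvature assumptions appear in~\cite{GSL19,KATL19,RM20,WKM20}. Kuchibhotla~\cite[Theorem 2.2]{Kuc18} bounds the error of one Newton step by a fixed-point argument of Newton--Kantorovich type, and studies leave-$k$-out estimators. His theorem needs operator-norm control of the variation of the Hessian on a ball, which Theorem~\ref{thm:main} does not assume.

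\paragraph{Localizing a Minimizer}
It is well known that a small gradient and local curvature force a minimizer to be nearby; see~\cite{Bac10,MOBR19,CLM24,Spo25} for statistical versions. One quick argument compares the loss at the center of a ball with the loss on its boundary. In the notation below, this needs $2C_h\Cop<r$ and yields $2C_h\Cop$, so it does not give the stated theorem. The proof in~\cite[Section 3]{RH26} reaches the right constant by bounding the gradient at $\hth_T^\NS$ and then integrating twice along rays to exclude a shell.

We instead test the optimality condition of the constrained minimizer against the center of the ball. This device is standard for strongly monotone variational inequalities~\cite{FP03}, and we claim no credit for it. We combine it with a mean value argument that runs along two segments at once, so that the gradient at $\hth_T^\NS$ cancels and needs no estimate.

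\paragraph{The Previous Proof of the Scaling Laws}
The only earlier proof we know is that of~\cite[Appendices D, E and H]{RH26}. We keep several of its ideas: comparing the NS error with the squared step length, testing the residual gradient against the model vector, the resolvent identity for the gap, computing second moments over $T$, and choosing an adversarial set by the sign of a projected gradient. Bounding a nonnegative sum below by counting its large terms is the small-ball method of Koltchinskii and Mendelson~\cite{KM15}. Uniform lower bounds on logistic Hessians, with much finer dependence on $\nm{\vth^\star}_2$, appear in~\cite{CLM24}. Table~\ref{tab:compare} lists what changes.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.29\textwidth}}
\toprule
Step & In~\cite{RH26} & Here\\
\midrule
Main theorem & Gradient lemma and shell lemma, with three integrations & One mean value step (Section~\ref{sec:proof})\\ \addlinespace
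Curvature & Uniform convergence of the Hessian, and a population bound & Counting (Lemma~\ref{lem:count})\\ \addlinespace
Third derivative & Expected Gaussian tensor, and uniform sub-Weibull tensor concentration & Lemma~\ref{lem:count} and H\"older's inequality\\ \addlinespace
Locating $\hth$ & Separate consistency proof & Same lemma as for $\hth_T$\\ \addlinespace
Dropped gradients & Bounds at $\vth^\star$, transferred to $\hth$ & Computed at $\hth$\\ \addlinespace
IF lower bound & Two regimes of $k$, and a four-index expansion & One identity (Lemma~\ref{lem:Q})\\
\bottomrule
\end{tabular}
\caption{The two analyses, step by step.}\label{tab:compare}
\end{table}

\subsection{Formal Version of Theorem~\ref{thm:informal}}

Fix $T$. Write $\vg_\vth=\nabla L_T(\vth)$ and $\mH_\vth=\nabla^2L_T(\vth)$, and drop the subscript when $\vth=\hth$. We take $\mH$ to be invertible, as it must be for $\hth_T^\NS=\hth-\mH^{-1}\vg$ to be defined. Given a positive definite matrix $\mS$ and a radius $r>0$, let
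\[
\nm{\vv}_\mS=\sqrt{\vv^\top\mS\vv},\qquad \cB=\{\vth:\nm{\vth-\hth_T^\NS}_\mS\le r\}.
\]
The loss $L_T$ is assumed twice differentiable on an open set containing $\cB$ and the segment $[\hth,\hth_T^\NS]$. The following hypotheses, with $\Cop>0$ and $C_h\ge0$, are Assumptions 1.8--1.10 of~\cite{RH26}.

\begin{assumption}[Curvature on $\cB$]\label{ass:cop}
$\mH_\vth\succeq\Cop^{-1}\mS$ for all $\vth\in\cB$.
\end{assumption}

\begin{assumption}[Hessian variation along the step]\label{ass:ch}
$\nm{(\mH_\vth-\mH)\mH^{-1}\vg}_{\mS^{-1}}\le C_h$ for all $\vth\in[\hth,\hth_T^\NS]$.
\end{assumption}

\begin{assumption}\label{ass:r}
$C_h\Cop<r$.
\end{assumption}

\begin{theorem}[{Main Result; \cite[Theorem 1.11]{RH26}}]\label{thm:main}
If Assumptions~\ref{ass:cop}--\ref{ass:r} hold, then there is a local minimizer $\hth_T^{\mathrm{loc}}$ of $L_T$ with
\[
\nm{\hth_T^{\mathrm{loc}}-\hth_T^\NS}_\mS\le C_h\Cop .
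\]
If $L_T$ is also convex, then $\hth_T^{\mathrm{loc}}$ is its unique global minimizer $\hth_T$.
\end{theorem}

\section{Notation}

\paragraph{General Notations}
Vectors and matrices are bold, and $\nm{\cdot}$ without a subscript is the Euclidean norm. Logarithms are natural.

\paragraph{Asymptotics}
In the appendices, $a\le\nm{\vth^\star}\le b$ for fixed $0<a\le b$, and $n$ is sufficiently large in terms of $a,b$. The letters $c,C$ denote positive constants that depend only on $a,b$. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ for $u\lesssim v\lesssim u$. The symbol $\tTheta$ hides powers of $\log n$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Put $\vD=-\mH^{-1}\vg$ and $\vz=\hth+\vD=\hth_T^\NS$, and let $\vz+\vv$ minimize $L_T$ on the compact set $\cB$. Moving from $\vz+\vv$ toward $\vz$ cannot decrease the loss, so $\ip{\vv,\vg_{\vz+\vv}}\le0$. The scalar function
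\[
\psi(t)=\ip{\vv,\ \vg_{\hth+t\vD}+\vg_{\vz+t\vv}}
\]
satisfies $\psi(1)-\psi(0)=\ip{\vv,\vg_{\vz+\vv}-\vg}=\ip{\vv,\vg_{\vz+\vv}}+\vv^\top\mH\vD$. By the mean value theorem, for some $t\in(0,1)$,
\[
0\ \ge\ \ip{\vv,\vg_{\vz+\vv}}
\ =\ \vv^\top\mH_{\vz+t\vv}\vv+\vv^\top(\mH_{\hth+t\vD}-\mH)\vD
\ \ge\ \Cop^{-1}\nm{\vv}_\mS^2-C_h\nm{\vv}_\mS ,
\]
where the last step uses Assumptions~\ref{ass:cop} and~\ref{ass:ch} and Cauchy--Schwarz. Hence $\nm{\vv}_\mS\le C_h\Cop<r$. So $\vz+\vv$ is interior to $\cB$ and is a local minimizer of $L_T$. If $L_T$ is convex, this minimizer is global, and it is unique because $\mH_{\vz+\vv}\succ0$ makes it strict.
\end{proof}

The proof does not use that $\hth$ minimizes $L$. The theorem therefore holds for a Newton step from any starting point, a fact we use in Lemma~\ref{lem:newton}.

\section{Discussion and Limitations}

The original proof of Theorem~\ref{thm:main} was already elementary, and ours removes its two intermediate lemmas and its integrals. The larger saving is in Theorem~\ref{thm:scaling}, where the inequality $-s\sigma''(s)\ge0$, applied to each sample separately, replaces the analysis of a random tensor.

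\paragraph{Future Directions}
Conjectures C.1 and C.2 of~\cite{RH26} predict the scaling laws for large $k$ and $d$. Theorem~\ref{thm:scaling} confirms them for $d\le n^{2/3}$ and $k\le n/\log^2n$, where the conjectured extra adversarial term $k^2d^{3/2}/n^3$ is at most $k^2/n^2$. Our argument stops there, because the bound~\eqref{eq:cube} below fails at $\vv=\vx_1$ once $d\gg n^{2/3}$.

\paragraph{Limitations}
We have not optimized the powers of $\log n$ or the dependence on $\nm{\vth^\star}$. We do not treat the separate theorems of~\cite{RH26} on rescaled and doubly rescaled influence functions.

\appendix

\section{Asymptotic Analysis: Setting and Theorem Statements}\label{app:setting}

From now on we work under the hypotheses of Theorem~\ref{thm:scaling}. With $\sigma(s)=1/(1+e^{-s})$, the logistic loss $\ell_i(\vth)=\log(1+e^{\ip{\vx_i,\vth}})-y_i\ip{\vx_i,\vth}$ is convex, and
\[
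\nabla\ell_i(\vth)=\big(\sigma(\ip{\vx_i,\vth})-y_i\big)\vx_i,\qquad
\nabla^2\ell_i(\vth)=\sigma'(\ip{\vx_i,\vth})\,\vx_i\vx_i^\top .
\]
Since $\sigma'=\sigma(1-\sigma)$ and $\sigma''=\sigma'(1-2\sigma)$, for $y\in\{0,1\}$ we have
\begin{equation}\label{eq:sigmoid}
0<\sigma'(s)\le|\sigma(s)-y|\le1,\qquad |\sigma''(s)|\le e^{-|s|}\le 1,\qquad -s\sigma''(s)>0\ \text{ for }s\ne0 .
\end{equation}

Theorem~\ref{thm:scaling} is the combination of the next two statements. Each holds with probability $1-n^{-\omega(1)}$, on an event where $\hth$ and all the $\hth_T$ exist and are unique.

\begin{theorem}[Newton step]\label{thm:ns}
For every $T\in\binom{[n]}k$, Assumptions~\ref{ass:cop}--\ref{ass:r} hold with $\mS=\mI$, $r=a/4$ and $C_h\Cop\asymp\err_T$. Moreover,
\[
\E_T\,\err_T\asymp\frac{kd}{n^2},\qquad
\frac{k^2+kd}{n^2}\lesssim\max_T\err_T\lesssim\frac{k^2+kd}{n^2}\log^2n .
\]
\end{theorem}

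\begin{theorem}[Influence functions]\label{thm:if}
We have
\begin{align*}
\frac{(k+d)\sqrt{kd}}{n^2\log^5n}&\lesssim\E_T\,\gap_T\lesssim\frac{(k+d)\sqrt{kd}}{n^2}\log^2n,\\
\frac{k^2+k^{1/2}d^{3/2}}{n^2\log^5n}&\lesssim\max_T\gap_T\lesssim\frac{k^2+k^{1/2}d^{3/2}}{n^2}\log^3n .
\end{align*}
\end{theorem}

\section{Asymptotic Scaling of Newton Step Accuracy}\label{app:ns}

\subsection{Auxiliary Bounds}

Put $D=(k+d)\log^2n$. Call an index $i$ \emph{typical} for $\vv\in\R^d$ if $\nm{\vv}/20\le|\ip{\vx_i,\vv}|\le4\nm{\vv}$.

\begin{lemma}[Four properties of the sample]\label{lem:sample}
With probability $1-n^{-\omega(1)}$, for all $\vv\in\R^d$ and all $T\in\binom{[n]}k$:
\begin{align}
&\textstyle\sum_{i=1}^n|\ip{\vx_i,\vv}|^3\le512\,n\nm{\vv}^3;\label{eq:cube}\\
&\textstyle\sum_{i\in T}\ip{\vx_i,\vv}^2\le36\,D\nm{\vv}^2;\label{eq:subset}\\
&\text{at least $0.8n$ indices are typical for $\vv$};\label{eq:typical}\\
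&\textstyle\max_i\nm{\vx_i}_\infty\le\log n\quad\text{and}\quad\nm{\nabla L(\vth^\star)}_\infty\le\sqrt n\log n .\label{eq:coords}
\end{align}
\end{lemma}

The proof consists of union bounds and is given in Appendix~\ref{app:conc}. Until then we fix a sample with these properties, so that only $T$ is random. By H\"older's inequality,~\eqref{eq:cube} gives
\begin{equation}\label{eq:holder}
\sum_{i=1}^n\ip{\vx_i,\vv}^2\lesssim n\nm{\vv}^2,\qquad
\sum_{i=1}^n|\ip{\vx_i,\vu}|\,\ip{\vx_i,\vv}^2\lesssim n\nm{\vu}\nm{\vv}^2 .
\end{equation}
Let $\cK$ be the closed ball of radius $a/2$ around $\vth^\star$. Its points have norms in $[a/2,2b]$.

\begin{lemma}[Counting]\label{lem:count}
Let $\varphi(s)$ be one of $\sigma'(s)$, $\sigma'(s)^2$ and $-s\sigma''(s)$. For all $\vth\in\cK$, $\vv\in\R^d$ and $|T|\le k$,
\[
\sum_{i\notin T}\varphi(\ip{\vx_i,\vth})\,\ip{\vx_i,\vv}^2\asymp n\nm{\vv}^2 .
\]
In particular, every eigenvalue of $\nabla^2L_T$ is $\asymp n$ throughout $\cK$.
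\end{lemma}

\begin{proof}
By~\eqref{eq:sigmoid}, the continuous function $\varphi$ is bounded, and it is positive away from $0$. The upper bound follows from~\eqref{eq:holder}. By~\eqref{eq:typical}, at least $0.6n-k\ge n/2$ indices outside $T$ are typical for both $\vth$ and $\vv$. Each of them has $|\ip{\vx_i,\vth}|\in[a/40,8b]$ and so contributes $\gtrsim\nm{\vv}^2$. The other terms are nonnegative.
\end{proof}

\subsection{Upper and Lower Bounds for One Step}

\begin{lemma}[The error is the squared step length]\label{lem:newton}
There is a constant $\delta>0$ with the following property. Suppose that $|T|\le k$, $\nm{\vth_0-\vth^\star}\le a/8$ and $\nm{\nabla L_T(\vth_0)}\le\delta n$. Let $\vD=-\nabla^2L_T(\vth_0)^{-1}\nabla L_T(\vth_0)$ and $\vz=\vth_0+\vD$. Then $L_T$ has a unique minimizer $\hth_T$, and
\[
\nm{\hth_T-\vz}\asymp\nm{\vD}^2\asymp\nm{\nabla L_T(\vth_0)}^2/n^2 .
\]
Moreover, Theorem~\ref{thm:main} applies to this step with $\mS=\mI$, $r=a/4$ and $C_h\Cop\asymp\nm{\vD}^2$.
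\end{lemma}

\begin{proof}
Lemma~\ref{lem:count} gives $\nm{\vD}\asymp\nm{\nabla L_T(\vth_0)}/n\le\delta$. For small $\delta$, the segment $[\vth_0,\vz]$ and the ball of radius $a/4$ around $\vz$ therefore lie in $\cK$.

\emph{Upper bound.}
By Lemma~\ref{lem:count}, Assumption~\ref{ass:cop} holds with $\Cop=C/n$. Since $\sigma'$ is $1$-Lipschitz,~\eqref{eq:holder} shows that for $\vth\in[\vth_0,\vz]$ and every unit vector $\vu$,
\[
\big|\vu^\top\big(\nabla^2L_T(\vth)-\nabla^2L_T(\vth_0)\big)\vD\big|\le\sum_i|\ip{\vx_i,\vu}|\,\ip{\vx_i,\vD}^2\lesssim n\nm{\vD}^2 .
\]
So Assumption~\ref{ass:ch} holds with $C_h=Cn\nm{\vD}^2$, and Assumption~\ref{ass:r} holds for small $\delta$. Theorem~\ref{thm:main}, started from $\vth_0$, gives a unique minimizer $\hth_T\in\cK$ with $\nm{\hth_T-\vz}\lesssim\nm{\vD}^2$.

\emph{Lower bound.}
Let $h(t)=\ip{\vth_0,\nabla L_T(\vth_0+t\vD)}$. The definition of $\vD$ gives $h(0)+h'(0)=0$, so Taylor's theorem gives $2h(1)=h''(t)$ for some $t\in(0,1)$. Put $\vxi=\vth_0+t\vD$ and $\varphi(s)=-s\sigma''(s)$. Substituting $\vth_0=\vxi-t\vD$,
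\begin{align*}
-2h(1)&=-\sum_{i\notin T}\sigma''(\ip{\vx_i,\vxi})\ip{\vx_i,\vth_0}\ip{\vx_i,\vD}^2\\
&=\sum_{i\notin T}\varphi(\ip{\vx_i,\vxi})\ip{\vx_i,\vD}^2+t\sum_{i\notin T}\sigma''(\ip{\vx_i,\vxi})\ip{\vx_i,\vD}^3
\ \ge\ cn\nm{\vD}^2-512\,n\nm{\vD}^3
\end{align*}
by Lemma~\ref{lem:count} and~\eqref{eq:cube}. The gradient of $L_T$ vanishes at $\hth_T$ and is $Cn$-Lipschitz on $\cK$. For small $\delta$ we conclude that
\[
n\nm{\vD}^2\lesssim|h(1)|\le2b\,\nm{\nabla L_T(\vz)}\lesssim n\nm{\vz-\hth_T}.\qedhere
\]
\end{proof}

By~\eqref{eq:coords}, $\nm{\nabla L(\vth^\star)}\le\sqrt{nd}\log n=o(n)$. Lemma~\ref{lem:newton} with $T=\emptyset$ and $\vth_0=\vth^\star$ thus shows that $\hth$ exists, is unique, and satisfies
\begin{equation}\label{eq:consistent}
\nm{\hth-\vth^\star}=o(1).
\end{equation}

\subsection{The Size of the Dropped Gradient}

Put $\alpha_i=\sigma(\ip{\vx_i,\hth})-y_i$ and $\beta_i=\sigma'(\ip{\vx_i,\hth})$. Then $\vg_i=\alpha_i\vx_i$, $\sum_i\vg_i=0$, and $\beta_i\le|\alpha_i|\le1$ by~\eqref{eq:sigmoid}. Apply Lemma~\ref{lem:count} with $\varphi=(\sigma')^2$, and also~\eqref{eq:holder}, to each of the $d$ coordinate vectors. Summing gives
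\begin{equation}\label{eq:trace}
nd\lesssim\sum_i\beta_i^2\nm{\vx_i}^2\le\sum_i\nm{\vg_i}^2\le\sum_i\nm{\vx_i}^2\lesssim nd .
\end{equation}
For $m\le3$, let $p_m=\prod_{j=0}^{m-1}\frac{k-j}{n-j}$ be the probability that $T$ contains $m$ given distinct indices. Then $p_1=k/n=o(1)$ and $p_{m+1}\le p_1p_m$.

\begin{lemma}[Dropped gradient]\label{lem:grad}
We have $\E_T\nm{\vs_T}^2\asymp kd$ and $\max_T\nm{\vs_T}^2\lesssim kD$. There is also a set $T_0\in\binom{[n]}k$ such that $\nm{\vs_{T_0}}\gtrsim k$ and $\beta_i\gtrsim1$ for all $i\in T_0$.
\end{lemma}

\begin{proof}
Since $\sum_{i\neq j}\ip{\vg_i,\vg_j}=-\sum_i\nm{\vg_i}^2$, we have $\E_T\nm{\vs_T}^2=(p_1-p_2)\sum_i\nm{\vg_i}^2\asymp kd$ by~\eqref{eq:trace}. For a unit vector $\vv$, Cauchy--Schwarz and~\eqref{eq:subset} give $\ip{\vs_T,\vv}^2\le k\sum_{i\in T}\ip{\vx_i,\vv}^2\lesssim kD$.

An index that is typical for $\hth$ has $\beta_i\gtrsim1$ and $|\ip{\vg_i,\hth}|\ge\beta_i|\ip{\vx_i,\hth}|\gtrsim1$. At least $0.4n\ge k$ of these indices share the sign of $\ip{\vg_i,\hth}$. Let $T_0$ consist of $k$ of them. Then $2b\nm{\vs_{T_0}}\ge|\ip{\vs_{T_0},\hth}|\gtrsim k$.
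\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
For every $T$ we have $\nm{\nabla L_T(\hth)}^2=\nm{\vs_T}^2\lesssim kD\le n(k+d)=o(n^2)$. Together with~\eqref{eq:consistent}, this lets us apply Lemma~\ref{lem:newton} with $\vth_0=\hth$. It gives
\[
\err_T\asymp C_h\Cop\asymp\nm{\vs_T}^2/n^2 .
\]
All the claims now follow from Lemma~\ref{lem:grad}. For the lower bound on the maximum, use both the value at $T_0$ and the average.
\end{proof}

\section{Asymptotic Analysis of Influence Functions}\label{app:if}

This appendix proves Theorem~\ref{thm:if}. Define
\[
\mA=\sum_{i=1}^n\beta_i\vx_i\vx_i^\top,\qquad
\mA_T=\sum_{i\in T}\beta_i\vx_i\vx_i^\top,\qquad
\vw_T=\mA^{-1}\vs_T .
\]
Then $\hth_T^\NS-\hth_T^\IF=\big((\mA-\mA_T)^{-1}-\mA^{-1}\big)\vs_T=(\mA-\mA_T)^{-1}\mA_T\vw_T$. By Lemma~\ref{lem:count}, all eigenvalues of $\mA$ and of $\mA-\mA_T$ are $\asymp n$. Hence
\begin{equation}\label{eq:gap}
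\gap_T\asymp\nm{\mA_T\vw_T}/n,\qquad\nm{\vw_T}\asymp\nm{\vs_T}/n .
\end{equation}

\subsection{Upper Bounds}

By~\eqref{eq:subset}, $\mA_T$ has operator norm $\lesssim D$, so
\begin{equation}\label{eq:gapupper}
\gap_T\lesssim D\nm{\vs_T}/n^2 .
\end{equation}
Lemma~\ref{lem:grad} gives $\E_T\nm{\vs_T}\lesssim\sqrt{kd}$ and $\max_T\nm{\vs_T}\lesssim\sqrt{kD}$. Both upper bounds follow, because $\sqrt k\,(k+d)^{3/2}\asymp k^2+k^{1/2}d^{3/2}$.

\subsection{Lower Bounds}

We test $\mA_T\vw_T$ against $\vw_T$. By~\eqref{eq:gap},
\begin{equation}\label{eq:Q}
Q_T:=\sum_{i\in T}\beta_i\ip{\vx_i,\vw_T}^2=\ip{\vw_T,\mA_T\vw_T}\lesssim\nm{\vs_T}\,\gap_T .
\end{equation}

\begin{lemma}[Average of the quadratic form]\label{lem:Q}
We have
\[
\E_T\,Q_T=(p_1-3p_2+2p_3)\sum_i\beta_i(\vx_i^\top\mA^{-1}\vg_i)^2+(p_2-p_3)\sum_j\vg_j^\top\mA^{-1}\vg_j\ \gtrsim\ \frac{kd(k+d)}{n^2}.
\]
\end{lemma}

\begin{proof}
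Fix $i$ and put $u_j=\vx_i^\top\mA^{-1}\vg_j$ and $U=\sum_{j\ne i}u_j^2$. Then $\ip{\vx_i,\vw_T}=\sum_{j\in T}u_j$ and $\sum_{j\ne i}u_j=-u_i$. The products $u_ju_l$ with $i,j,l$ distinct therefore sum to $u_i^2-U$. Expanding the square,
\begin{align*}
\E_T\big[\mathbf 1_{i\in T}\ip{\vx_i,\vw_T}^2\big]
&=p_1u_i^2+p_2(U-2u_i^2)+p_3(u_i^2-U)\\
&=(p_1-3p_2+2p_3)u_i^2+(p_2-p_3)\sum_ju_j^2 .
\end{align*}
Multiply by $\beta_i$ and sum over $i$. The identity follows, since $\sum_i\beta_i(\vx_i^\top\mA^{-1}\vg_j)^2=\vg_j^\top\mA^{-1}\vg_j$.

The two coefficients are at least $p_1/2$ and $p_2/2$. By~\eqref{eq:trace}, the second sum is $\gtrsim d$. Using $\beta_i\alpha_i^2\ge\beta_i^4$, Cauchy--Schwarz and~\eqref{eq:trace}, the first sum is
\[
\sum_i\beta_i\alpha_i^2(\vx_i^\top\mA^{-1}\vx_i)^2\gtrsim\frac1{n^2}\sum_i\beta_i^4\nm{\vx_i}^4\ge\frac1{n^3}\Big(\sum_i\beta_i^2\nm{\vx_i}^2\Big)^2\gtrsim\frac{d^2}{n}.
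\]
Hence $\E_T\,Q_T\gtrsim\big(kd^2+k(k-1)d\big)/n^2$. Finally, $d+k-1\ge(k+d)/2$.
\end{proof}

\paragraph{Average-Case Lower Bound}
Each coordinate of $\vs_T$ is a sum of $k$ draws without replacement from a list of mean zero. By~\eqref{eq:coords}, the entries of the list lie in $[-\log n,\log n]$. Integrating Hoeffding's tail bound (fact (F3) in Appendix~\ref{app:conc}) shows that each coordinate has third absolute moment $\lesssim k^{3/2}\log^3n$. Since $\nm{\vs}^3\le\sqrt d\,\nm{\vs}_3^3$, we get
\[
\E_T\nm{\vs_T}^3\lesssim(kd)^{3/2}\log^3n .
\]
Now~\eqref{eq:Q}, Cauchy--Schwarz and~\eqref{eq:gapupper} give
\[
(\E_T\,Q_T)^2\lesssim\E_T[\gap_T]\cdot\E_T\big[\nm{\vs_T}^2\gap_T\big]\lesssim\E_T[\gap_T]\cdot\frac{(k+d)(kd)^{3/2}\log^5n}{n^2}.
\]
By Lemma~\ref{lem:Q}, $\E_T\,\gap_T\gtrsim(k+d)\sqrt{kd}/(n^2\log^5n)$.

\paragraph{Worst-Case Lower Bound}
The average-case bound already supplies the term $k^{1/2}d^{3/2}$. For the term $k^2$, take $T=T_0$ from Lemma~\ref{lem:grad}. On this set $\beta_i\gtrsim1\ge\alpha_i^2$, so
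\[
Q_T\gtrsim\sum_{i\in T}\ip{\vg_i,\vw_T}^2\ge\frac{\ip{\vs_T,\mA^{-1}\vs_T}^2}{k}\gtrsim\frac{\nm{\vs_T}^4}{kn^2}.
\]
By~\eqref{eq:Q}, $\gap_T\gtrsim\nm{\vs_T}^3/(kn^2)\gtrsim k^2/n^2$. This proves Theorem~\ref{thm:if}.\qed

\section{Useful Concentration Bounds}\label{app:conc}

The only outside results we use are three textbook facts.
\begin{itemize}
\item[(F1)] For $\varepsilon>0$, the unit sphere of $\R^d$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^d$ points~\cite[Corollary 4.2.13]{Ver18}.
\item[(F2)] If $Z$ is a standard Gaussian vector and $F$ is $1$-Lipschitz, then $\Pr[F(Z)\ge\E F(Z)+t]\le e^{-t^2/2}$ for $t>0$~\cite[Theorem 5.6]{BLM13}.
\item[(F3)] Let $Y$ be a sum of $m$ independent mean-zero variables $\xi$, each satisfying $\Pr[|\xi|>u]\le2e^{-u^2/(2M^2)}$ for all $u\ge0$ (as is the case if $|\xi|\le M$). Then $\Pr[|Y|\ge t]\le2e^{-ct^2/(mM^2)}$ for $t>0$, with $c$ absolute~\cite[Theorem 2.6.2]{Ver18}. The same bound holds for a sum of $m$ draws without replacement from a list in $[-M,M]$ with mean zero~\cite[Theorem 2 and Section 6]{Hoe63}.
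\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By homogeneity it suffices to consider unit vectors $\vv$.

\emph{Properties~\eqref{eq:cube} and~\eqref{eq:subset}.}
Fix $p\in\{2,3\}$ and a set $S$ of $m$ indices, and consider the seminorm $N(\vv)=(\sum_{i\in S}|\ip{\vx_i,\vv}|^p)^{1/p}$. For fixed $\vv$, it is a $1$-Lipschitz function of a standard Gaussian vector in $\R^m$, and its mean is at most $2m^{1/p}$ by Jensen's inequality. By the triangle inequality, its maximum on the sphere is at most twice its maximum on a $1/2$-net. So (F1) and (F2) give
\[
\Pr\Big[\max_{\nm{\vv}=1}N(\vv)>4m^{1/p}+2t\Big]\le5^de^{-t^2/2}.
\]
For~\eqref{eq:cube}, take $p=3$, $S=[n]$ and $t=2n^{1/3}$. As $d\le n^{2/3}$, the failure probability is at most $(5/e^2)^{n^{2/3}}$. For~\eqref{eq:subset}, take $p=2$ and $t=\sqrt D$, and sum over the sets $S$ of size $k$. The failure probability is at most $n^{k+d}e^{-D/2}=n^{-\omega(1)}$.

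\emph{Property~\eqref{eq:typical}.}
A standard normal variable has absolute value in $[0.1,3]$ with probability greater than $0.91$. Take a $1/400$-net as in (F1). By (F3), outside an event of probability $2\cdot801^de^{-cn}=n^{-\omega(1)}$, every net point $\vv'$ has $|\ip{\vx_i,\vv'}|\in[0.1,3]$ for at least $0.9n$ indices. Given $\vv$, let $\vv'$ be the nearest net point. By~\eqref{eq:cube}, at most $512\,n\,(20/400)^3<0.1n$ indices have $|\ip{\vx_i,\vv-\vv'}|>1/20$. Discarding them leaves at least $0.8n$ indices that are typical for $\vv$.

\emph{Property~\eqref{eq:coords}.}
The first bound is a union bound over $nd$ standard normal entries. For the second, $\E\nabla\ell_i(\vth^\star)=0$ because $\vth^\star$ minimizes the population loss; differentiation under the expectation is justified by $\nm{\nabla\ell_i}\le\nm{\vx_i}$. Each coordinate of $\nabla\ell_i(\vth^\star)$ is bounded in absolute value by that of $\vx_i$. Apply (F3) with $M=1$ and $t=\sqrt n\log n$ to each of the $d$ coordinates. The total failure probability is at most $4nd\,e^{-c\log^2n}=n^{-\omega(1)}$.
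\end{proof}

\end{document}
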